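# Asymptotically Exact Oracle Complexity of Convex Minimization with Unknown Smoothness via Shared Discretizations of an Accelerated ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term, constant included, of the deterministic oracle complexity of unconstrained convex minimization in high-dimensional Euclidean space. The result covers every class defined by a bound $f(y)-f(x)-\langle g,y-x\rangle\le\rho(\|y-x\|)$, $g\in\partial f(x)$, where $\rho$ is convex and $\rho(\sqrt{\cdot})$ is concave. For $\rho(r)=Hr^{1+\nu}/(1+\nu)$, $0\le\nu\le1$, and initial distance $R$, the minimax error after $N$ calls is asymptotic to

$$\frac{(1+\nu)^{\nu}}{2^{(1+\nu)/2}}\,\frac{HR^{1+\nu}}{N^{(1+3\nu)/2}}.$$

A single method attains the leading term for all these classes, with an extra additive cost that is polylogarithmic in $R$ and the accuracy. It receives neither $\rho$, nor $R$, nor the accuracy, and it performs no line search. It runs many discretizations of one accelerated ordinary differential equation (ODE) on a common sequence of gradients.

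## 1 Introduction

Our subject is the convex problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ f(x),$$

where a method sees $f$ only through values and subgradients. The number of oracle calls needed depends on the smoothness of $f$.

Two lines of research describe this dependence. Performance estimation problems (PEP) give exact constants, mainly for Lipschitz functions and for functions with Lipschitz gradients. The resulting fixed-step methods are tuned to the class. Universal methods adapt to the whole range between these cases, but their guarantees are optimal only up to constant factors. This leaves two questions. What is the exact complexity in between, and does ignorance of the smoothness cost a constant factor?

Continuous-time models suggest an approach. Ushiyama, Sato and Matsuo (2024) analyze, among others, the ODE model of the optimized gradient method (OGM),

$$\ddot x+\frac3t\dot x+2\nabla f(x)=0,\qquad f(x(T))-f^\star\le\frac{\|x(0)-x^\star\|^2}{T^2}.\tag{1}$$

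No smoothness constant appears in (1). Those authors observe that time rescaling obstructs lower bounds for such rates, and they propose discretizing the ODEs to obtain better methods.

We let the smoothness decide only the time grid on which (1) is discretized. We show that the best grid is asymptotically optimal among all deterministic methods. We then show that enough grids can be run together at asymptotically the cost of one.

### 1.1 Contributions

**Sharing gradients.** Running $M$ discretizations that need $N$ calls each would ordinarily take $MN$ calls. We run them with $N+O(\sqrt{NM\Lambda}+M\Lambda)$ calls. Their guarantees are preserved within a prescribed range and tolerance, and $\Lambda$ is the logarithm of the ratio of the two (Theorem 3.5).

**Sharp complexity for every modulus.** For each class of Section 1.2, the deterministic complexity is asymptotically the length of the longest decreasing sequence satisfying one explicit inequality (Theorem 3.1).

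**No leading-order price for adaptation.** One method, whose only input is the initial point, attains this complexity for all these classes (Theorem 3.2).

### 1.2 Notations and settings

Inner products and norms are Euclidean. A *modulus* is a convex function $\rho:[0,\infty)\to[0,\infty)$ such that $\rho(0)=0$, $\rho\not\equiv0$, and $t\mapsto\rho(\sqrt t)$ is concave. Examples are $Hr^{1+\nu}/(1+\nu)$ with $0\le\nu\le1$, and sums of such terms.

The class $\mathcal F_\rho(R)$ consists of the convex functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$ and satisfy

$$f(y)\le f(x)+\langle g,y-x\rangle+\rho(\|y-x\|)\qquad\text{for all }x,y\text{ and }g\in\partial f(x).\tag{2}$$

We write $f^\star=f(x^\star)$. An oracle call at $y$ returns $f(y)$ and an arbitrary element of $\partial f(y)$.

The *complexity* $N^\star(\rho,R,\varepsilon)$ is the least $N$ with the following property. In every dimension, some deterministic method that knows $\rho,R,\varepsilon$ and makes at most $N$ calls returns $x$ with $f(x)-f^\star\le\varepsilon$ for every $f\in\mathcal F_\rho(R)$.

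Constants such as $C_m$ depend only on their subscript and may change between occurrences.

### 1.3 Related works

#### 1.3.1 Exact complexity and PEP

The order $N^{-(1+3\nu)/2}$ is classical (Nemirovski & Yudin, 1983; Nemirovski & Nesterov, 1985). PEP (Drori & Teboulle, 2014) led to OGM (Kim & Fessler, 2016), which Drori (2017) proved exactly optimal for $\nu=1$. Exact results with strong convexity are given by Drori & Taylor (2022) and Drori (2026).

Condition (2) is a family of inexact smoothness conditions in the sense of Devolder et al. (2014). Zoll & Grimmer (2026) developed PEP for such classes and derived optimized fixed-step methods, with exact minimax optimality for $\nu=0$. Our tuned discretization is a method of this type, and we claim no novelty for it. Its Lyapunov function follows the analysis of OGM by Park et al. (2023).

Our hard function is a smoothed maximum of affine functions, as in Guzmán & Nemirovski (2015) and Drori (2017). We smooth each piece by a different amount. To our knowledge, the resulting sharp lower bound is new for $0<\nu<1$ and for general moduli.

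#### 1.3.2 Universal methods and combinations of methods

Methods that adapt to $\nu$ up to constant factors were given by Lan (2015) and Nesterov (2015). Recent methods also adapt to growth conditions (Jiang et al., 2026; Kuruzov et al., 2026).

The closest result with sharp constants is due to Drori & Taylor (2020). Their method is optimal for both smooth and Lipschitz functions, but each iteration requires an exact three-dimensional minimization. They show that the convergence proof needs only one orthogonality relation per iteration. We use this observation and enforce many such relations cumulatively, without a subspace search.

Parallel restart schemes (Renegar & Grimmer, 2022) give each copy of a method its own oracle calls. Our rule instead borrows three ideas from online learning: choosing a mixture that cancels a weighted sum of regrets (Blackwell, 1956), passing one gradient to many learners (van Erven & Koolen, 2016), and weighting algorithms by a logarithmic barrier (Agarwal et al., 2017).

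### 1.4 Brief review on the ODE bounds

Let $A>0$ be continuously differentiable, and let $a\ge\max\{0,\dot A\}$ be continuous. Consider

$$A\dot x=a(z-x),\qquad \dot z=-a\nabla f(x).\tag{3}$$

By convexity, $\mathcal E=A(f(x)-f^\star)+\frac12\|z-x^\star\|^2$ satisfies $\dot{\mathcal E}\le-(a-\dot A)(f(x)-f^\star)$, as in Su et al. (2014).

The choice $a=2t/(r-1)$, $A=a^2/2$, with $r\ge3$, gives (1) with damping $r/t$. For $r=3$ we obtain the bound in (1). For $r=5$ we obtain $\int_0^T t(f(x)-f^\star)\,dt\le2R^2$. Both appear in Theorem 3.5 of Ushiyama et al. (2024), where they are derived by a continuous PEP.

### 1.5 Our setting for general smoothness

Given a modulus $\rho$, define for $\sigma>0$ and $\lambda\ge0$

$$S(\sigma)=\frac12\inf_{r>0}\Big(\frac{\sigma+\rho(r)}r\Big)^2,\qquad \delta(\lambda)=\sup_{\sigma>0}\,\{\lambda S(\sigma)-\sigma\}\in[0,\infty].\tag{4}$$

For $r>0$, the value $\rho(r)$ is the infimum of the majorants $c+Lr^2/2$ of $\rho$ with $c,L\ge0$. Hence $S(\sigma)$ is the infimum of $L(\sigma+c)$ over these majorants. Thus $S$ is concave, nondecreasing, and of at most linear growth. It is positive because $\rho$ is convex and nonzero.

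The function $\delta$ is convex and nondecreasing, with $\delta(0)=0$. Therefore

$$\delta(\vartheta\lambda)\le\vartheta\,\delta(\lambda)\qquad(0<\vartheta\le1).\tag{5}$$

Let $f$ satisfy (2), let $g\in\partial f(x)$ and $g'\in\partial f(x')$, and put $D=f(x')-f(x)-\langle g,x'-x\rangle$. Move from $x'$ a distance $r$ in the direction $g-g'$. At that point, compare the upper bound (2) based at $x'$ with the tangent at $x$. This gives

$$r\|g-g'\|\le D+\rho(r).\tag{6}$$

Hence $\frac12\|g-g'\|^2\le S(\sigma)$ for every $\sigma>D$, and so

$$f(x')\ge f(x)+\langle g,x'-x\rangle+\frac\lambda2\|g-g'\|^2-\delta(\lambda)\qquad(\lambda\ge0).\tag{7}$$

A *staircase of length $n$* is a sequence $v_0>v_1>\dots>v_n=\varepsilon$. Its *cost* is

$$\sum_{k=1}^n\frac{v_{k-1}^2}{S(v_{k-1}-v_k)}.\tag{8}$$

Let $N^\circ(\rho,R,\varepsilon)$ be the greatest length of a staircase of cost at most $R^2$, with length $0$ allowed. Each term of (8) is at least $\inf_{\sigma>0}(\varepsilon+\sigma)^2/S(\sigma)>0$, so $N^\circ$ is finite.

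### 1.6 Summary of results

Table 1: Leading term of $N^\star$ as $\varepsilon\to0$, with $c_\nu=(1+\nu)^\nu2^{-(1+\nu)/2}$. The method of Theorem 3.2 attains every row.

| $\rho(r)$ | leading term | sharpness of the constant |
|---|---|---|
| $Lr^2/2$ | $(LR^2/\varepsilon)^{1/2}$ | Kim & Fessler (2016), Drori (2017) |
| $Hr$ | $H^2R^2/(2\varepsilon^2)$ | Zoll & Grimmer (2026) |
| $Hr^{1+\nu}/(1+\nu)$, $0<\nu<1$ | $(c_\nu HR^{1+\nu}/\varepsilon)^{2/(1+3\nu)}$ | **new** |
| any modulus | $N^\circ(\rho,R,\varepsilon)$ | **new** |

## 2 Sharing gradients among methods

We first demonstrate the idea in continuous time, where it costs no extra time. We then discretize it.

### 2.1 One trajectory for several ODEs

Take $M$ coefficient pairs $(A_i,a_i)$ on $[0,T]$ as in (3). One trajectory cannot in general satisfy all the equations $A_i\dot x=a_i(z_i-x)$. We record the effect of the $i$th residual in a scalar *balance* $B_i$, and impose only a weighted sum of the equations:

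$$\sum_{i=1}^M\frac{A_i\dot x-a_i(z_i-x)}{B_i}=0,\qquad \dot z_i=-a_i\nabla f(x),\qquad \dot B_i=\langle\nabla f(x),a_i(z_i-x)-A_i\dot x\rangle.\tag{9}$$

The initial values are $x(0)=z_i(0)=x_0$ and $B_i(0)=b>0$.

**Proposition 2.1.** *Let $f$ be convex and differentiable with a minimizer $x^\star$. Then (9) has a solution on $[0,T]$ with positive balances. For every $i$, the function $\mathcal E_i=A_i(f(x)-f^\star)+\frac12\|z_i-x^\star\|^2$ satisfies*

$$\mathcal E_i(T)+\int_0^T(a_i-\dot A_i)(f(x)-f^\star)\,dt\le\mathcal E_i(0)+b.$$

*Proof.* A local solution exists by Peano's theorem. Differentiation gives

$$\dot{\mathcal E}_i+\dot B_i=\dot A_i(f(x)-f^\star)-a_i\langle\nabla f(x),x-x^\star\rangle\le-(a_i-\dot A_i)(f(x)-f^\star).$$

So every balance is bounded above. The first equation of (9) gives $\sum_i\dot B_i/B_i=0$, so the product of the balances is constant. They are therefore bounded away from zero.

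Each $z_i$ is then bounded, and $x$ solves a linear equation with bounded coefficients. The solution extends to $T$, and integration proves the claim. ∎

### 2.2 Discretization with a displaced query

A *grid* is a sequence $0=t_0<t_1<\dots<t_n=T$. Set $t_{n+1}=t_{n+2}=T$ and

$$h_k=t_k-t_{k-1},\qquad A_k=\tfrac12t_k^2,\qquad a_k=A_k-A_{k-1},\qquad\lambda_k=\max\{h_k,h_{k+1}\}^2.$$

The *client* of this grid starts with $z_0=x_0$ and balance $B_0=b\ge0$. At its step $k=1,\dots,n+1$, it proposes the point

$$\bar y_k=\frac{A_{k-1}x_{k-1}+a_kz_{k-1}}{A_k}$$

with weight $A_k$. It completes the step by accepting a pair $(y_k,g_k)$ with $g_k\in\partial f(y_k)$, where $y_k$ may differ from $\bar y_k$. It then sets

$$x_k=y_k-\lambda_kg_k,\qquad z_k=z_{k-1}-a_kg_k,\qquad B_k=B_{k-1}+A_k\langle g_k,\bar y_k-y_k\rangle.\tag{10}$$

The client does not use $\rho$. The modulus enters only the analysis, through the *discretization error*

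$$E=\sum_{k=1}^nt_k^2\,\delta(\lambda_k).$$

**Lemma 2.2.** *Let $f\in\mathcal F_\rho(R)$ and $E<\infty$. Whatever pairs are accepted, $B_k\le b+(R^2+E)/2$ for every $k$. If $B_{n+1}\ge0$, then*

$$f(y_{n+1})-f^\star\le\frac{R^2+E+2b}{T^2}.\tag{11}$$

*Proof.* Put $P_0=\frac12\|x_0-x^\star\|^2$ and

$$P_k=A_k\Big(f(y_k)-f^\star-\frac{\lambda_k}2\|g_k\|^2+\delta(\lambda_k)\Big)+\frac12\|z_k-x^\star\|^2.$$

Inequality (7) with $(x,g)=(x^\star,0)$ shows that $P_k\ge0$. For $k\ge2$, it also gives

$$f(y_{k-1})-\frac{\lambda_{k-1}}2\|g_{k-1}\|^2+\delta(\lambda_{k-1})\ge f(y_k)+\langle g_k,x_{k-1}-y_k\rangle+\frac{\lambda_{k-1}}2\|g_k\|^2.$$

Use this with weight $A_{k-1}$, and use $f(y_k)-f^\star\le\langle g_k,y_k-x^\star\rangle$ with weight $a_k$. Expanding $\|z_k-x^\star\|^2$, we obtain

$$P_k-P_{k-1}\le A_k\langle g_k,y_k-\bar y_k\rangle+A_k\delta(\lambda_k)+\tfrac12\big(a_k^2-A_k\lambda_k-A_{k-1}\lambda_{k-1}\big)\|g_k\|^2.$$

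This holds for $k=1$ as well, with the terms containing $A_0=0$ omitted. The last term is nonpositive because

$$a_k^2=\tfrac14h_k^2(t_k+t_{k-1})^2\le h_k^2(A_k+A_{k-1}).$$

Summation gives $P_k+B_k\le b+(R^2+E)/2$. Finally, $\lambda_{n+1}=0$ implies $P_{n+1}\ge\frac12T^2(f(y_{n+1})-f^\star)$. ∎

### 2.3 The sharing rule

Consider finitely or countably many clients, with finitely many entering by each round. Client $i$ enters at a prescribed round with balance $b_i>0$ and a cap $\bar B_i>b_i$. It stays *active* until it finishes or its balance is at least its cap. Fix thresholds $\frac12\ge\zeta_1\ge\zeta_2\ge\dots>0$.

In round $s$, let $\bar y^i$, $A^i$ and $B^i$ be the current proposal, weight and balance of each active client.

1. Make one oracle call, at
$$y=\frac{\sum_i(A^i/B^i)\,\bar y^i}{\sum_iA^i/B^i},$$
and receive $g\in\partial f(y)$.
2. Compute $\xi_i=A^i\langle g,\bar y^i-y\rangle/B^i$. Accepting $(y,g)$ would multiply $B^i$ by $1+\xi_i$.
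3. If $\sum_i\max\{\xi_i,0\}\le\zeta_s$, the round is *regular*, and every active client accepts. Otherwise the round is *exceptional*. Only the clients with $\xi_i\ge0$ accept, and the others remain unchanged.

If no client is active, we query $x_0$ and call the round regular.

**Theorem 2.3.** *For arbitrary oracle answers, all balances remain positive. The number of exceptional rounds among the first $K$ is at most*

$$\frac2{\zeta_K}\Big(\sum_{i\text{ entered by round }K}\log\frac{2\bar B_i}{b_i}+2\sum_{s\le K,\ s\text{ regular}}\zeta_s^2\Big).\tag{12}$$

*Proof.* The choice of $y$ gives $\sum_i\xi_i=0$. Let

$$\Phi=\sum_i\log\frac{\min\{B^i,2\bar B_i\}}{b_i},$$

summed over all clients that have entered. A client that has left keeps its final balance. The entry of a client does not change $\Phi$.

In a regular round, the positive parts of the $\xi_i$ sum to at most $\zeta_s$, and so do the negative parts. Hence $|\xi_i|\le\frac12$ and $\sum_i\xi_i^2\le2\zeta_s^2$. The updated balances lie in $(0,2\bar B_i)$. Since $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-\frac12$, the value of $\Phi$ falls by at most $2\zeta_s^2$.

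In an exceptional round no balance decreases. Active clients have $B^i<\bar B_i$, so $e^\Phi$ is multiplied by at least

$$\prod_{\xi_i\ge0}\min\{1+\xi_i,2\}\ge1+\zeta_s.$$

Thus $\Phi$ rises by at least $\zeta_s/2\ge\zeta_K/2$.

Finally, $\Phi$ starts at zero and never exceeds the first sum in (12). ∎

## 3 Main results via shared discretizations

We now state the complexity theorems. The remaining proofs are in Appendices A–D.

### 3.1 For a known class

**Theorem 3.1.** *For every $\eta>0$ there is $C_\eta$ such that, for every modulus $\rho$ and all $R,\varepsilon>0$,*

$$N^\circ(\rho,R,\varepsilon)\le N^\star(\rho,R,\varepsilon)\le(1+\eta)N^\circ(\rho,R,\varepsilon)+C_\eta.$$

*The lower bound holds for differentiable functions in every dimension $d\ge2N^\circ$. The upper bound is attained by (10) with $y_k=\bar y_k$ on a suitable grid.*

This gives the optimality of (1) a meaning that time rescaling does not affect. For each class, no deterministic method improves on the best discretization of (1) at leading order.

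### 3.2 For an unknown class

Let $m\ge1$ be an integer and put $q=1+1/m$. An *$m$-grid* consists of $m$ consecutive blocks of common length $q^u$, with block $j$ divided into $2^cp_j$ equal steps. Here $u$ and $c\ge0$ are integers, and $p_j\in\{1,\dots,m^2\}$.

The *$J$th sweep* lists the $m$-grids with $|u|,c\le J$ in lexicographic order. Concatenating the sweeps $J=1,2,\dots$ gives the *$m$-list*. The $l$th entry of the $m$-list is the grid of client $i=2^{m-1}(2l-1)$.

**Universal method.** Apply the rule of Section 2.3 with $\zeta_s=s^{-1/4}/2$. Client $i$ enters at round $i^4$, with $b_i=2^{-i}$ and $\bar B_i=2^i$. At any time, the output is a queried point of least function value.

**Theorem 3.2.** *For every $\eta>0$ there is $C_\eta$ with the following property. In every dimension, for every modulus $\rho$, all $R,\varepsilon>0$ and every $f\in\mathcal F_\rho(R)$, the universal method reaches error at most $\varepsilon$ within*

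$$(1+\eta)N^\circ(\rho,R,\varepsilon)+C_\eta\big(1+|\log R|+|\log\varepsilon|\big)^{12}$$

*oracle calls. In particular, for fixed $\rho$ and $R$, its worst-case number of calls is $(1+o(1))N^\star(\rho,R,\varepsilon)$ as $\varepsilon\to0$.*

The method does not depend on $\eta$, and $C_\eta$ does not depend on $\rho$. The bound therefore also covers moduli such as $Lr^2/2+Hr$ in regimes where both terms matter.

### 3.3 For Hölder moduli

**Corollary 3.3.** *Let $\rho(r)=Hr^{1+\nu}/(1+\nu)$ with $H>0$ and $0\le\nu\le1$, and put*

$$N_\nu=\Big(\frac{c_\nu HR^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)},\qquad c_\nu=\frac{(1+\nu)^\nu}{2^{(1+\nu)/2}}.$$

*Then $N_\nu-C\log(N_\nu+2)\le N^\circ\le N_\nu$ for an absolute constant $C$. Consequently, the dimension-free deterministic minimax error on $\mathcal F_\rho(R)$ after $N$ calls is*

$$(1+o(1))\,c_\nu\frac{HR^{1+\nu}}{N^{(1+3\nu)/2}},$$

*and the universal method attains this asymptotic error.*

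**Remark 3.4.** The condition $\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu$ implies (2), so our upper bounds apply to it. For $0<\nu<1$, the converse may enlarge the constant. Adding (6) in both orders and taking $r=\frac{1+\nu}{2\nu}\|x-x'\|$ gives the gradient constant

$$\Big(\frac{1+\nu}{2\nu}\Big)^\nu H<1.27H.$$

Thus $c_\nu$ is exact for the class defined by (2). For the class defined by the gradient condition, we determine the asymptotic minimax error only within the factor $1.27$.

### 3.4 For finitely many methods

**Theorem 3.5.** *Take $M$ grids with at most $N-1$ steps each. Let $0<b<\bar B$ and $\Lambda=\log(2\bar B/b)$. There is a method, depending only on these data, that makes at most*

$$N+6\sqrt{NM\Lambda}+4M\Lambda$$

*calls and has the following property. Its output satisfies the bound (11) for each of the grids and each $(\rho,R)$ such that $f\in\mathcal F_\rho(R)$ and $R^2+E+2b<2\bar B$.*

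*Proof.* Let all clients enter at round $1$ with balance $b$ and cap $\bar B$. Use the constant threshold $\zeta=\min\{\frac12,\sqrt{M\Lambda/N}\}$. Stop when no client is active, and return the best queried point.

There are at most $N$ regular rounds. By (12), there are at most

$$2M\Lambda/\zeta+4\zeta N\le6\sqrt{NM\Lambda}+4M\Lambda$$

exceptional rounds. By Lemma 2.2, a client with $R^2+E+2b<2\bar B$ never reaches its cap. It therefore finishes with a positive balance, and (11) applies. ∎

## 4 Discussions and conclusions

**Why badly tuned clients do little harm.** Many grids are unstable for a given $f$. A proposal from such a grid can spoil a round, but the relative changes $\xi_i$ sum to zero. Every spoiled round therefore increases some balances, and the caps limit how often this happens. Theorem 2.3 uses no property of the proposals, so it also applies to other schemes whose proofs involve the query only through $\langle g,y-\bar y\rangle$.

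**Scope.** Our results count oracle calls for unconstrained Euclidean problems with exact oracles. The lower bound concerns deterministic methods in high dimension. Round $K$ of the universal method uses $O(K^{1/4})$ vector operations. We have not optimized $C_\eta$ or the exponent $12$, and we make no claim about practical speed.

**Open questions.** The gap in Remark 3.4 remains open. So does sharing for the strongly convex ODEs of Ushiyama et al. (2024). Their Lyapunov functions contain $-\frac\mu2\|x-x^\star\|^2$, and displacing the trajectory then produces a term that our rule does not cancel.

## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. Corralling a band of bandit algorithms. In *Conference on Learning Theory*, 2017.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6:1–8, 1956.

Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146:37–75, 2014.

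Drori, Y. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 39:1–16, 2017.

Drori, Y. Exact oracle complexity for function-value suboptimality under weighted initial conditions. *arXiv:2609.33360*, 2026.

Drori, Y. and Taylor, A. B. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 184:183–220, 2020.

Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 68:101590, 2022.

Drori, Y. and Teboulle, M. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 31:1–14, 2015.

Jiang, L., Tang, K., and Zhang, Z. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. *arXiv:2607.11878*, 2026.

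Kim, D. and Fessler, J. A. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 159:81–107, 2016.

Kuruzov, I., Vyguzov, A., Dorofeev, I., and Gasnikov, A. Universal restart-free proximal acceleration with upper and lower curvature adaptation. *arXiv:2611.41731*, 2026.

Lan, G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*, 149:1–45, 2015.

Nemirovski, A. S. and Nesterov, Y. E. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.*, 25(2):21–30, 1985.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.*, 152:381–404, 2015.

Park, C., Park, J., and Ryu, E. K. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 88:77, 2023.

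Renegar, J. and Grimmer, B. A simple nearly optimal restart scheme for speeding up first-order methods. *Found. Comput. Math.*, 22:211–256, 2022.

Su, W., Boyd, S., and Candès, E. J. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. In *Advances in Neural Information Processing Systems*, 2014.

Ushiyama, K., Sato, S., and Matsuo, T. Deriving optimal rates of continuous-time accelerated first-order methods via performance estimation problems. Technical Report METR 2024–02, The University of Tokyo, 2024.

van Erven, T. and Koolen, W. M. MetaGrad: multiple learning rates in online learning. In *Advances in Neural Information Processing Systems*, 2016.

Zoll, A. and Grimmer, B. Inexactly smooth performance estimation and new optimized gradient methods. *arXiv:2606.01505*, 2026.

## A Hard functions from staircases

We prove the lower bound in Theorem 3.1. Translate so that $x_0=0$, and take a staircase of length $n\ge1$ and cost at most $R^2$. Put $\sigma_k=v_{k-1}-v_k$ and $s_k=\sqrt{S(\sigma_k)}$. For orthonormal vectors $e_1,\dots,e_n$, define

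$$f(x)=\max_{\theta\ge0,\ \sum\theta_k\le1}\ \sum_{k=1}^n\Big[\theta_k\big(v_{k-1}+s_k\langle e_k,x\rangle\big)-\frac{\sigma_k}2\theta_k^2\Big].\tag{13}$$

The maximizer $\theta(x)$ is unique. Hence $f$ is convex and differentiable, with $\nabla f(x)=\sum_k\theta_k(x)s_ke_k$.

We have $f\ge0$, and $f$ vanishes at $x^\star=-\sum_kv_{k-1}e_k/s_k$. The number $\|x^\star\|^2$ equals the cost (8), so it is at most $R^2$.

### A.1 Membership in the class

Fix $x,y$, and put $\Delta=\theta(y)-\theta(x)$ and $w_k=\langle e_k,y-x\rangle$. The objective in (13) at $x$, evaluated at $\theta(y)$, is at most $f(x)-\frac12\sum_k\sigma_k\Delta_k^2$. This follows from its quadratic expansion about the maximizer $\theta(x)$. Therefore

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\sum_k\Big[s_k\Delta_kw_k-\frac{\sigma_k}2\Delta_k^2\Big].$$

By (4), $\sqrt2s_kr\le\sigma_k+\rho(r)$ for all $r\ge0$. For $\Delta_k\ne0$, apply this at $r_k=\sqrt2|w_k|/|\Delta_k|$ and multiply by $\Delta_k^2/2$. The $k$th bracket is then at most $\frac12\Delta_k^2\rho(r_k)$.

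Both $\theta(x)$ and $\theta(y)$ are nonnegative and have norm at most one. Hence $\sum_k\frac12\Delta_k^2\le1$. Apply Jensen's inequality to $\rho(\sqrt\cdot)$, placing the remaining weight at zero:

$$\sum_{\Delta_k\ne0}\frac{\Delta_k^2}2\rho(r_k)\le\rho\Big(\Big(\sum_{\Delta_k\ne0}w_k^2\Big)^{1/2}\Big)\le\rho(\|y-x\|).$$

Thus $f\in\mathcal F_\rho(R)$.

### A.2 One new direction per call

Suppose that $\langle e_j,x\rangle=0$ for all $j\ge k$. We claim that $\theta_j(x)=0$ for all $j>k$.

If $\theta_j>0$ for such a $j$, the partial derivative of the objective in $\theta_j$ is $v_{j-1}-\sigma_j\theta_j<v_k$. The partial derivative in $\theta_k$ is $v_{k-1}-\sigma_k\theta_k\ge v_k$. Moving a little weight from $j$ to $k$ would increase the objective, which proves the claim. So $f(x)$ and $\nabla f(x)$ are determined by $x$ and $e_1,\dots,e_k$.

Now take a deterministic method with queries $y_1,\dots,y_{n-1}$ and output $y_n$, padding with extra queries if needed. Once $y_k$ is determined, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1},y_1,\dots,y_k$. This is possible when $d\ge2n$. By the claim, later choices do not affect the answer at $y_k$, so the construction is consistent.

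Since $\langle e_n,y_n\rangle=0$, taking $\theta_n=1$ in (13) gives

$$f(y_n)-f^\star\ge v_{n-1}-\sigma_n/2>\varepsilon.$$

Thus $n-1$ calls do not suffice, and $N^\star\ge N^\circ$. ∎

## B Grids from the dual of the staircase problem

Fix $\rho,R,\varepsilon$, and put $n=N^\circ+2$.

### B.1 Dual solution

**Lemma B.1.** *There are $0=\tau_0<\tau_1<\dots<\tau_n=T$ such that, with*

$$\bar h_k=\frac{\tau_k^2-\tau_{k-1}^2}{2\tau_k},\qquad\bar E=\sum_{k=1}^n\tau_k^2\,\delta(\bar h_k^2),$$

*we have $R^2+\bar E\le\varepsilon T^2\le2R^2$.*

*Proof.* Parametrize staircases of length $n$ by $\sigma\in(0,\infty)^n$, with $v_{k-1}=\varepsilon+\sigma_k+\dots+\sigma_n$. Let $\Psi(\sigma)$ be the cost.

Deleting $v_0$ leaves a staircase of length $N^\circ+1$, whose cost exceeds $R^2$. The deleted term is bounded below by a positive constant. Hence $\inf\Psi>R^2$.

For $\omega>0$, the function $\Psi+\omega\sum_k1/\sigma_k$ has a minimizer, because $S$ grows at most linearly. Its minimum tends to $\inf\Psi$ as $\omega\to0$, so the penalty at the minimizer tends to zero. Fix $\omega$ and a minimizer with

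$$\Psi-\omega\sum_k1/\sigma_k\ge R^2.$$

Put $S_k=S(\sigma_k)$, $\alpha_k=v_{k-1}/S_k$ and $\tau_k^2=2\sum_{j\le k}\alpha_j$. Then $\bar h_k=\alpha_k/\tau_k$. Comparing the two one-sided derivatives in $\sigma_k$ gives a supergradient $S_k'$ of $S$ at $\sigma_k$ such that

$$\tau_k^2=\alpha_k^2S_k'+\omega/\sigma_k^2.$$

In particular, $\bar h_k^2S_k'\le1$. Inserting $S(\sigma)\le S_k+S_k'(\sigma-\sigma_k)$ into (4) gives $\delta(\bar h_k^2)\le\bar h_k^2(S_k-S_k'\sigma_k)$. Hence

$$\tau_k^2\,\delta(\bar h_k^2)\le\alpha_kv_{k-1}-\tau_k^2\sigma_k+\omega/\sigma_k.$$

We have $\sum_k\alpha_kv_{k-1}=\Psi$. Exchanging the order of summation gives $2\Psi=\varepsilon T^2+\sum_k\tau_k^2\sigma_k$. Therefore

$$\bar E\le\varepsilon T^2-\Psi+\omega\sum_k1/\sigma_k\le\varepsilon T^2-R^2.$$

If $\varepsilon T^2>2R^2$, multiply every $\tau_k$ by $\sqrt\vartheta$, where $\vartheta=2R^2/(\varepsilon T^2)<1$. By (5), the new error is at most $\vartheta^2\bar E$. This is at most $R^2$, because

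$$4R^2\bar E\le(R^2+\bar E)^2\le(\varepsilon T^2)^2.$$

The new final time satisfies $\varepsilon T^2=2R^2$, so both inequalities hold. ∎

### B.2 Rounding to an $m$-grid

Write $\Gamma=1+|\log R|+|\log\varepsilon|$.

**Lemma B.2.** *For every $m\ge1$, with $q=1+1/m$, there is an $m$-grid with the following properties.*

1. *Its discretization error is at most $\bar E$, and its final time is at least $qT$.*
2. *It has at most $q^{15}N^\circ+C_m$ steps.*
3. *Its parameters satisfy $|u|\le C_m\Gamma$ and $c\le C_m+\log_2n$.*

*Proof.* Define $h(t)=\bar h_k$ on $(\tau_{k-1},\tau_k]$. Then

$$\int_{\tau_{k-1}}^{\tau_k}\frac{dt}h=1+\frac{\tau_k-\tau_{k-1}}{\tau_k+\tau_{k-1}},\qquad\int_{\tau_{k-1}}^{\tau_k}\frac{t^2\,dt}h\le\tau_k\int_{\tau_{k-1}}^{\tau_k}\frac{t\,dt}h=\tau_k^2.\tag{14}$$

Let $\ell_0=T/(m+1)$. For $j=1,\dots,m$, put $I_j=(j\ell_0,(j+1)\ell_0]$ and $w_j=\int_{I_j}dt/h$. Only indices with $\tau_k\ge\ell_0$ contribute to these integrals. The first formula in (14) therefore gives

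$$\sum_jw_j\le n+T/\ell_0=n+m+1.$$

Under the probability measure $dt/(w_jh)$ on $I_j$, the mean of $h$ is $\ell_0/w_j$. The function $h\mapsto\delta(h^2)$ is convex. Jensen's inequality and the second formula in (14) give

$$\sum_{j=1}^m(j\ell_0)^2\,w_j\,\delta(\ell_0^2/w_j^2)\le\int_0^T\frac{t^2\delta(h^2)}h\,dt\le\bar E.\tag{15}$$

We use $I_j$ as the model for block $j$. Choose the block length $\ell=q^u=\beta\ell_0$ with $q^2\le\beta<q^3$. Put $\bar n=q^{13}(n+m+1)$, and let $2^c$ be the least power of two that is at least $\max\{m,\bar n/m^2\}$. Set

$$p_j=\lceil q^{13}w_j/2^c\rceil\in\{1,\dots,m^2\},\qquad n_j=2^cp_j.$$

Then $n_j\ge\max\{m,q^{13}w_j\}$, and

$$\sum_jn_j\le\bar n+m2^c\le(1+2/m)\bar n+2m^2.$$

This proves property 2. Property 3 follows from $R^2\le\varepsilon T^2\le2R^2$ and the choice of $c$.

The final time is $m\ell=\beta T/q\ge qT$. To bound the error, assign each term $t_k^2\delta(\lambda_k)$ to the block containing the larger of the steps $h_k,h_{k+1}$. Block $j$ receives at most $n_j+1\le qn_j$ terms, each with $t_k\le j\ell$. Since $\beta w_j/n_j\le1$, inequality (5) bounds their sum by

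$$(j\ell)^2\,qn_j\Big(\frac{\beta w_j}{n_j}\Big)^2\delta(\ell_0^2/w_j^2)=\frac{q\beta^4w_j}{n_j}\,(j\ell_0)^2w_j\,\delta(\ell_0^2/w_j^2).$$

The first factor on the right is at most one. Now (15) proves property 1. ∎

For this grid and any $0\le b\le R^2/m$, Lemma B.1 gives

$$\frac{R^2+E+2b}{(m\ell)^2}\le\frac{(1+2/m)(R^2+\bar E)}{q^2T^2}\le\varepsilon,\qquad b+\frac{R^2+E}2\le2R^2.\tag{16}$$

Run its client alone, with $y_k=\bar y_k$ and $b=0$. By Lemma 2.2 and (16), it reaches error $\varepsilon$ within $q^{15}N^\circ+C_m$ calls. Choosing $m$ with $q^{15}\le1+\eta$ completes the proof of Theorem 3.1. ∎

## C Analysis of the universal method

We prove Theorem 3.2. By round $K$, only the clients $i\le K^{1/4}$ have entered. For these,

$$\sum_i\log\frac{2\bar B_i}{b_i}=\sum_{i\le K^{1/4}}(2i+1)\log2\le3\sqrt K\log2,\qquad2\sum_{s\le K}\zeta_s^2\le\sqrt K.$$

By Theorem 2.3, at most $13K^{3/4}$ of the first $K$ rounds are exceptional.

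Choose $m$ with $q^{17}\le1+\eta$, and take the grid of Lemma B.2. For a sufficiently large $C_m$, it occurs in sweep $J=\lceil C_m(\Gamma+\log n)\rceil$, and this $J$ satisfies

$$2^{-J}\le R^2/m,\qquad2^J>2R^2.$$

The $J$th sweep has at most $C_mJ^2$ entries, and every earlier sweep is nonempty. The corresponding client therefore has an index $i$ with $J\le i\le C_mJ^3$. Since $\log^{12}n=o(n)$, its entry time satisfies

$$i^4\le C_m(\Gamma^{12}+\log^{12}n)\le N^\circ/m+C_m\Gamma^{12}.$$

By Lemma 2.2 and (16), this client never reaches its cap. When it finishes, its last accepted point has error at most $\varepsilon$. The output of the method is at least as good.

The client needs $N'\le q^{15}N^\circ+C_m$ pairs, and it accepts one in every regular round while active. It has therefore finished by round $K$ whenever

$$K-i^4-13K^{3/4}\ge N'.$$

Since $13K^{3/4}\le K/(m+1)+C_m$, this holds for some

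$$K\le q(N'+i^4)+C_m\le q^{17}N^\circ+C_m\Gamma^{12}.$$

This proves the first assertion.

For the second, let $\varepsilon\le1$. Concavity gives $S(\sigma)\ge S(1)\sigma$ on $(0,1]$. The staircase $v_k=\varepsilon(2-k/N)$ of length $N$ thus has cost at most $4\varepsilon N^2/S(1)$. Hence

$$N^\circ\ge\Big\lfloor\tfrac12R\sqrt{S(1)/\varepsilon}\Big\rfloor.$$

For fixed $\rho$ and $R$, the logarithmic term is therefore $o(N^\circ)$. Since $N^\circ\le N^\star$ and $\eta$ is arbitrary, the assertion follows. ∎

## D Evaluation for Hölder moduli

We prove Corollary 3.3. If $\nu=0$, then $S\equiv H^2/2$. The infimum of the cost at length $n$ is $2n\varepsilon^2/H^2$, so $N_0-1\le N^\circ\le N_0$.

Let $\nu>0$ and put $\gamma=2\nu/(1+\nu)$. The infimum in (4) is attained at $r^{1+\nu}=(1+\nu)\sigma/(\nu H)$. This gives

$$S(\sigma)=\kappa\sigma^\gamma,\qquad\kappa=\frac12H^{2/(1+\nu)}\Big(\frac{1+\nu}\nu\Big)^\gamma,\qquad N_\nu^{1+\gamma}=\kappa R^2\nu^\gamma\varepsilon^{\gamma-2}.$$

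**Upper bound on $N^\circ$.** Take a staircase of length $n$ and cost at most $R^2$. Put $\varphi(v)=1/\sigma_k$ on $(v_k,v_{k-1}]$. Then $\int\varphi=n$ and $\int v^2\varphi^{1+\gamma}\le\kappa R^2$. Hölder's inequality gives

$$n^{1+\gamma}\le\kappa R^2\Big(\int_\varepsilon^\infty v^{-2/\gamma}\,dv\Big)^\gamma=N_\nu^{1+\gamma}.$$

**Lower bound on $N^\circ$.** Take $v_k=\varepsilon\big((n+1)/(k+1)\big)^\nu$. Then $\sigma_k\ge\varepsilon\nu(n+1)^\nu(k+1)^{-1-\nu}$. Using $\gamma(1+\nu)=2\nu$ and $\nu(2-\gamma)=\gamma$, the cost is at most

$$\frac{\varepsilon^{2-\gamma}(n+1)^\gamma}{\kappa\nu^\gamma}\sum_{k=1}^n\Big(1+\frac1k\Big)^{2\nu}\le R^2\Big(\frac{n+2\log n+4}{N_\nu}\Big)^{1+\gamma}.$$

Hence $N^\circ\ge N_\nu-C\log(N_\nu+2)$.

Theorems 3.1 and 3.2 now show that both $N^\star$ and the worst-case number of calls of the universal method are $(1+o(1))N_\nu$ as $\varepsilon\to0$. Since $N_\nu$ is a constant times a power of $\varepsilon$, solving for $\varepsilon$ gives the stated error. ∎
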